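# On the asymptotic minimaxity of logarithmic projection–pursuit estimators of common principal components with many groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical theory of common principal components treats a few large samples in a fixed dimension. We let the number $k$ of groups and the dimension $p$ grow, and allow group sizes $n_i$ as small as three, so that the eigenvalues become incidental parameters. Consider centred Gaussian samples with eigenvalues in a fixed interval $[1/K,K]$, whose axes are separated by at least $J$ on the scale of Fisher information. Put
$$r=(p-1)\Big(\frac1J+\frac{4\kappa}{J^2}\Big),\qquad \kappa=\sum_{i=1}^k\Big(1-\frac2{n_i}\Big).$$
We study the minimizer, over all axes simultaneously, of a regularized logarithmic projection index. It has a Bahadur representation as soon as $r\to0$, and its maximal risk is asymptotically at most $(1+\epsilon)r$ when the regularization is small. Conversely, suppose that the group sizes are comparable, $J=O(\sum n_i)$, $k/\log p\to\infty$ and $K$ is large. Then uniform consistency requires $r\to0$, and in that case no estimator has maximal risk asymptotically below $(1-\epsilon)r$. The two bounds meet because the logarithmic index gives the exact marginal likelihood under a beta law for the eigenvalues, and this law is least favourable. When $p$ grows fast enough, a spatial–sign version attains the same bound for all elliptical distributions without an atom at the centre, even with $o(p)$ arbitrary outliers.

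*Some key words:* Bahadur representation; Common principal components; High dimension; Incidental parameters; Minimax risk; Projection–pursuit.

## 1 Introduction

The *Common Principal Components* (CPC) model of Flury (1984) postulates that the scatter matrices of $k$ populations satisfy
$$\Sigma_i=\beta\Lambda_i\beta^{T},\qquad \Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{ip}),\qquad 1\le i\le k, \tag{1.1}$$
with a single orthogonal matrix $\beta=(\beta_1,\dots,\beta_p)$. Its purpose is to pool information on the axes. Pooling matters most when the groups are many and no single group determines its own eigenvectors.

Let $x_{i1},\dots,x_{in_i}$ be the $i$-th sample, centred at the origin. Write $N=\sum_i n_i$ and $S_i=n_i^{-1}\sum_jx_{ij}x_{ij}^T$. The Gaussian maximum likelihood estimator minimizes $\sum_m\sum_in_i\log(\beta_m^TS_i\beta_m)$. This led Boente, Pires and Rodrigues (2006) to projection indices that apply a general score function to a scale of each projected sample, in the spirit of Li and Chen (1985). Boente, Molina and Sued (2010) obtained Bahadur representations for the resulting sequential estimators, extending Cui, He and Ng (2003).

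In that work $k$ and $p$ are fixed and every $n_i$ diverges. The same is true of the efficient rank estimators of Hallin, Paindaveine and Verdebout (2014). The Gaussian benchmark in this regime is the variance found by Flury (1986) for the error of the $m$-th axis along the $l$-th one,
$$\Big\{\sum_{i=1}^kn_i\frac{(\lambda_{il}-\lambda_{im})^2}{\lambda_{il}\lambda_{im}}\Big\}^{-1}. \tag{1.2}$$

With many small groups, the eigenvalues are incidental parameters in the sense of Neyman and Scott (1948). Likelihood theory then gives no reason to prefer the logarithmic score, and the likelihood is unbounded as soon as some $n_i<p$.

Several related results are known. Wang, Luo, Zhao and Caffo (2021) proved consistency of estimators of shared eigenvectors as $k\to\infty$. Bachoc, Muehlmann, Nordhausen and Virta (2022) developed large–sample theory for a joint diagonalization method with many blocks of fixed length. In high dimension, Auddy and Yuan (2023) found minimax rates for independent component analysis, and Agterberg (2026) found them for a subspace shared by low–rank matrices observed in Wigner noise. To our knowledge, the best attainable constant for the common axes with incidental eigenvalues was not known, even for $p=2$.

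The aim of this paper is to find that constant and an index that attains it. For Gaussian samples with bounded eigenvalues, and under the design conditions **S2** below, the minimax counterpart of (1.2) is
$$\sigma_{lm}^2=\frac1{J_{lm}}+\frac{4\kappa}{J_{lm}^2},\qquad J_{lm}=\sum_{i=1}^k(n_i-2)\frac{(\lambda_{il}-\lambda_{im})^2}{\lambda_{il}\lambda_{im}},\qquad \kappa=\sum_{i=1}^k\frac{n_i-2}{n_i}. \tag{1.3}$$
The logarithmic score with weights $n_i-2$ attains it. Both statements hold up to factors that tend to one as the eigenvalue bound grows and the regularization then vanishes. No growth condition on $p$ is needed beyond **S2** and the condition that is necessary for uniform consistency.

Some ingredients have precedents.

- The weights $n_i-2$ appear in the common mean problem of Neyman and Scott (1948).
- An asymptotic minimax bound with incidental parameters was obtained for the linear functional relationship by Nussbaum (1984).
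- Rates with two terms, as in (1.3), occur in singular subspace estimation (Cai and Zhang, 2018).
- Our information inequality is of van Trees type (Gill and Levit, 1995). Wahl (2020) used Haar priors for lower bounds in principal component analysis.

Section 2 defines the estimators and lists the assumptions. Section 3 states the results, and the Appendix contains the proofs.

## 2 Logarithmic projection–index estimators: Notation and Assumptions

Throughout, $p\ge2$, $n_i\ge3$ and $w_i=n_i-2$. Thus $k/3\le\kappa\le k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal O_p$ for the orthogonal group, and $b_1,\dots,b_p$ for the columns of a matrix $B$.

Fix $\delta>0$ and let $f(s)=\log(\delta+s)$. The index and the estimator are
$$\rho_N(b)=\sum_{i=1}^kw_if(b^TS_ib),\qquad \Phi(B)=\sum_{m=1}^p\rho_N(b_m),\qquad \widehat\beta\in\operatorname*{argmin}_{B\in\mathcal O_p}\Phi(B), \tag{2.1}$$
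where any measurable minimizer may be taken. Unlike in the sequential proposals, all axes are fitted at once.

We denote by $\widetilde\beta$ the estimator (2.1) computed from the vectors $\sqrt p\,x_{ij}/|x_{ij}|$. These are the rescaled spatial signs used by Locantore *et al.* (1999).

Axes are defined only up to order and sign, so the loss is
$$\mathcal L(B,\beta)=\frac1p\min_\Pi\|B\Pi-\beta\|_F^2,$$
where $\Pi$ runs over the signed permutation matrices. Let $\Theta(J,K)$ be the set of parameters in (1.1) such that $1/K\le\lambda_{im}\le K$ for all $i,m$, and $J_{lm}\ge J$ for all $l\ne m$. Put
$$r=(p-1)\Big(\frac1J+\frac{4\kappa}{J^2}\Big),\qquad \mathcal R(J,K)=\inf_{\widehat B}\sup_{\Theta(J,K)}E\,\mathcal L(\widehat B,\beta).$$
The infimum is over all estimators with values in $\mathcal O_p$, and the expectation refers to Gaussian samples.

Limits are taken along arbitrary sequences in which $p$, $k$, the $n_i$, $J$ and the parameters may all vary, while $K$ and $\delta$ stay fixed. The results are therefore uniform over $\Theta(J,K)$. We use the following assumptions.

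**S0.** The parameter belongs to $\Theta(J,K)$, and $r\to0$.

**S1.** The $x_{ij}$ are independent, with $x_{ij}\sim N(0,\Sigma_i)$.

**S2.** For a fixed $C_0\ge1$, $\max_in_i\le C_0\min_in_i$ and $J\le C_0N$. Moreover, $k/\log p\to\infty$.

**S3.** The following conditions hold.

a) $x_{ij}=R_{ij}\Sigma_i^{1/2}z_{ij}$, where the $z_{ij}$ are independent $N(0,I)$ vectors and the $R_{ij}$ are arbitrary nonzero random variables, possibly depending on the $z$'s. Scales are fixed by $\operatorname{tr}\Sigma_i=p$.

b) At most $n_{\rm out}$ observations are then replaced by arbitrary nonzero vectors, which may depend on the whole sample.

c) $(J/N)^2\,p/\log N\to\infty$.

**Remark 2.1.** When $J$ is of order $N$, the condition $r\to0$ reduces to $N/p\to\infty$, however the observations are divided into groups of at least three. In that case **S3**c) reduces to $\log N=o(p)$. Assumption **S0** requires no common ordering of the eigenvalues and no gap within any particular group. Assumption **S2** is used only for lower bounds. Assumption **S3**a) covers all elliptical laws without an atom at the centre, and the radial law may change from one observation to the next.

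Finally, let $W_i\sim\chi^2_{n_i}/n_i$ and define

- $f_i(v)=Ef(vW_i)$ and $\omega_{im}=f_i'(\lambda_{im})$;
- $\widetilde J_{lm}=\sum_iw_i(\omega_{im}-\omega_{il})(\lambda_{il}-\lambda_{im})$;
- $S_{i,lm}=\beta_l^TS_i\beta_m$;
- the skew–symmetric matrix $A$ with entries
$$A_{lm}=\frac1{\widetilde J_{lm}}\sum_{i=1}^kw_iS_{i,lm}\Big(\frac1{\delta+S_{i,ll}}-\frac1{\delta+S_{i,mm}}\Big),\qquad l\neq m.$$

## 3 Main results

### 3.1 Bahadur representation and risk

The first theorem expands the estimator for arbitrary group sizes and growing dimension.

**Theorem 3.1.** *Under **S0** and **S1**,*
$$E\min_\Pi\|\beta^T\widehat\beta\,\Pi-I-A\|_F^2=o(pr). \tag{3.1}$$
*The variables $A_{lm}$, $l<m$, are centred and uncorrelated. For a constant $C_K$ depending only on $K$,*
$$(1-C_K\delta^{1/5})\,\sigma^2_{lm}\le EA_{lm}^2\le(1+3\delta K)^4\,\sigma_{lm}^2. \tag{3.2}$$
*In particular,*
$$E\,\mathcal L(\widehat\beta,\beta)\le\{(1+3\delta K)^4+o(1)\}\,r. \tag{3.3}$$

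**Remark 3.1.** Suppose $n_i=n$ for all $i$, and let $\bar I$ be the average over the groups of $(\lambda_{il}-\lambda_{im})^2/(\lambda_{il}\lambda_{im})$. The ratio of $\sigma^2_{lm}$ to (1.2) is
$$\frac n{n-2}\Big(1+\frac4{n\bar I}\Big).$$
It does not decrease as groups are added. For $n=10$ and eigenvalue ratios equal to $1.5$, it is $4.25$.

### 3.2 The minimax risk

We now show that no estimator avoids this inflation in the worst case. The starting point is an exact identity, which rests on the classical relation between beta and gamma variables.

**Proposition 3.1.** *Let $0<t<1$, $\gamma_i=tw_i/2$ and $a_i=n_i/2-\gamma_i$. Suppose that the $\lambda_{im}$ are independent with laws $\mathrm{Beta}(a_i,\gamma_i)$, and that **S1** holds given them. Then, up to a factor free of $\beta$, the marginal density of the data is*
$$\exp\Big\{-\frac t2\sum_{m=1}^p\sum_{i=1}^kw_i\log(\beta_m^TS_i\beta_m)\Big\}.$$

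Under this prior $EJ_{lm}=4\kappa t/(1-t)$, so that every level of separation corresponds to some $t$. The prior yields the following result.

**Theorem 3.2.** *Assume **S1** and **S2**, and let $0<\epsilon<1$. There is $K_0=K_0(\epsilon,C_0)$ such that, for every fixed $K\ge K_0$:*

*a) if $r\to0$, then*
$$1-\epsilon\le\liminf\frac{\mathcal R(J,K)}r\le\limsup\frac{\mathcal R(J,K)}r\le1;$$

*b) $\mathcal R(J,K)\to0$ if and only if $r\to0$.*

By (3.3), $\widehat\beta$ is therefore asymptotically minimax within a factor arbitrarily close to one, when $K$ is large and $\delta K$ is small. It does not use $J$. The comparison is with all estimators, and so includes every other score, scale or weighting, sequential or not.

### 3.3 Elliptical distributions and outliers

In high dimension, the same bound is attained without any moment condition.

**Theorem 3.3.** *Under **S0** and **S3**,*
$$E\,\mathcal L(\widetilde\beta,\beta)=O(r+n_{\rm out}/J).$$
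*If moreover $n_{\rm out}=o(Jr)$, in particular if $n_{\rm out}=o(p)$, then (3.1) and (3.3) hold for $\widetilde\beta$, with $A$ computed from the Gaussian vectors $\Sigma_i^{1/2}z_{ij}$.*

The Gaussian configurations used to prove Theorem 3.2 have eigenvalue ratios at most $K$. After their scales are absorbed into the $R_{ij}$, they satisfy **S3**a) with eigenvalues in $[1/K,K]$. Under **S2**, the lower bound thus applies to the elliptical model as well. When $J$ is of order $N$, a fraction $\varepsilon$ of outliers gives risk $O(p/N+\varepsilon)$, with a constant free of the dimension.

**Remark 3.2.** The results concern global minimizers of (2.1) with $\delta>0$. We do not treat their computation, nor the case $\delta=0$, in which the criterion is unbounded below if some $n_i<p$. Minimaxity is a worst–case property, and other estimators may do better at particular eigenvalue configurations.

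## A Appendix

### A.1 Proof of Theorem 3.1

By equivariance we take $\beta=I$, with columns $e_1,\dots,e_p$. Positive constants $c,C$ depend only on $K$ and $\delta$, and $\|\cdot\|_q$ is the $L^q$ norm. Put $T=Jr$ and assume $r\le1$. Then
$$p(1+k/J)\le2T\le2J,\qquad\text{and hence}\qquad \sqrt{pk}+p\le C\sqrt{TJ}. \tag{A.1}$$
With the convention $J_{mm}=J$, define
$$\|y\|_{(m)}^2=\sum_lJ_{lm}y_l^2\ \ge J|y|^2,\qquad \|X\|_J^2=\sum_{l,m}J_{lm}X_{lm}^2 .$$
For $l\ne m$ let $d_{lm}^2=\sum_iw_i(\lambda_{il}-\lambda_{im})^2$, which lies between $J_{lm}/K^2$ and $K^2J_{lm}$.

We have $f_i'(v)=E\{W_i/(\delta+vW_i)\}$ and $-f_i''(v)=E\{W_i^2/(\delta+vW_i)^2\}$. Since $EW_i^{-1}\le3$ and $\operatorname{var}W_i=2/n_i$, Jensen's inequality gives, for $1/K\le v\le K$,
$$\frac{1}{(1+3\delta K)^2v^2}\le-f_i''(v)\le\frac1{v^2},\qquad |f_i'(v)-f'(v)|\le Cn_i^{-1/2}. \tag{A.2}$$
In particular, $(1+3\delta K)^{-2}J_{lm}\le\widetilde J_{lm}\le J_{lm}$.

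We use Bernstein's inequality in the following form. Let $Y_1,\dots,Y_k$ be independent. Suppose there are constants $c_i$ with $\|Y_i-c_i\|_q\le u_i\sqrt q+u_0q$ for all $q\ge2$. Then, for $q\geq 2$,
$$\Big\|\sum_i(Y_i-EY_i)\Big\|_q\le C\Big\{\sqrt q\,\Big(\sum_{i=1}^ku_i^2\Big)^{1/2}+(\sqrt{qk}+q)\,u_0\Big\}. \tag{A.3}$$
Indeed, expanding the exponential gives $Ee^{s(Y_i-EY_i)}\le e^{Cs^2(u_i^2+u_0^2)}$ for $|s|\le c/u_0$, and the Chernoff bound applies.

For a unit vector $b$ and for $l\ne m$, set
$$g(b)=\sum_iw_i\Big\{f_i(b^T\Lambda_ib)-\sum_lb_l^2f_i(\lambda_{il})\Big\},$$
$$H_{lm}=\sum_iw_i\{f_i(\lambda_{im})+\omega_{im}(\lambda_{il}-\lambda_{im})-f_i(\lambda_{il})\},$$
$$G_{lm}=\sum_iw_iS_{i,lm}\{2f'(S_{i,mm})-\omega_{im}-\omega_{il}\}.$$
The definitions and (A.2) give
$$H_{lm}+H_{ml}=\widetilde J_{lm},\qquad cJ_{lm}\le H_{lm}\le J_{lm},\qquad G_{lm}-G_{ml}=-2\widetilde J_{lm}A_{lm}. \tag{A.4}$$

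The first lemma describes the population criterion.

**Lemma A.1.** *Let $b$ be a unit vector and $B\in\mathcal O_p$.*

*i) For every $m$, $\ 0\le\sum_{l\ne m}H_{lm}b_l^2-g(b)\le C|b-e_m|^2\,\|b-e_m\|^2_{(m)}$.*

*ii) $g(b)\ge cJ(1-\max_lb_l^2)$.*

*iii) There is a signed permutation $\Pi$ with $\|B\Pi-I\|_J^2\le C\sum_mg(b_m)$.*

PROOF. Let $v_i=b^T\Lambda_ib$. The difference in i) equals
$$\sum_iw_i\{f_i(\lambda_{im})+\omega_{im}(v_i-\lambda_{im})-f_i(v_i)\},$$
which lies between $0$ and $C\sum_iw_i(v_i-\lambda_{im})^2$. By the Cauchy–Schwarz inequality, $(v_i-\lambda_{im})^2\le(1-b_m^2)\sum_lb_l^2(\lambda_{il}-\lambda_{im})^2$. This proves i).

Strong concavity of the $f_i$ gives $g(b)\ge c\sum_jb_j^2Q_j(b)$, where $Q_j(b)=\sum_{l\ne j}J_{lj}b_l^2\ge J(1-b_j^2)$. This proves ii).

The matrix $(B_{jm}^2)$ is doubly stochastic, hence a convex combination of permutation matrices. Some permutation $\pi$ therefore satisfies
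$$\sum_mQ_{\pi(m)}(b_m)\le\sum_{j,m}B_{jm}^2Q_j(b_m)\le C\sum_mg(b_m).$$
Reorder the columns accordingly and choose their signs so that $B_{mm}\ge0$. Then $J(1-B_{mm})^2\le Q_m(b_m)$, and iii) follows. $\square$

The next lemma linearizes the random part of the criterion over the whole orthogonal group.

**Lemma A.2.** *There is a random variable $\xi\ge0$ with $\|\xi\|_8\le Cr^{1/3}$ such that, for all $B\in\mathcal O_p$,*
$$\Big|\Phi(B)-\Phi(I)-\sum_mg(b_m)-\sum_{l\ne m}G_{lm}B_{lm}\Big|\le\xi\,(\|B-I\|_J^2+pT).$$

PROOF. *Step 1: reduction to single columns.* Let $E_i=S_i-\Lambda_i$ and $\Omega_i=\operatorname{diag}(\omega_{i1},\dots,\omega_{ip})$. Fix $m$ and put $\Gamma_i=\Lambda_i-\lambda_{im}I$. On the ball $|b|\le1$ define
$$v_i(b)=\lambda_{im}+b^T\Gamma_ib,\qquad s_i(b)=v_i(b)+b^TE_ib,\qquad F_i(b)=f(s_i(b))-b^TE_i\Omega_ib,$$
and $Z_m=\sum_iw_i(F_i-EF_i)$. Note that $1/K\le v_i\le K$, and that $s_i(b)\ge b^TS_ib$ with equality on the sphere.

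The sum of $b^TE_i\Omega_ib$ over an orthonormal basis does not depend on the basis. Consequently,
$$\Phi(B)-\Phi(I)=\sum_mg(b_m)+\sum_m\{Z_m(b_m)-Z_m(e_m)\}. \tag{A.5}$$
Writing $D$ for the derivative, we also have $DZ_m(e_m)[e_l]=G_{lm}$ for $l\ne m$.

*Step 2: second derivatives.* Drop the index $i$. For $q\ge2$ put
$$\theta=\sqrt{q/n},\qquad \alpha(y)=|\Gamma y|,\qquad U(y)=f'(s)\,y^T(\Gamma+E)b .$$
Bernstein's inequality within the group, (A.2), and the fact that $f'$ is bounded and Lipschitz on $[0,\infty)$ give
$$\|y^TEy'\|_q\le C|y||y'|(\theta+\theta^2),\qquad \|f'(s)-f'(v)\|_q\le C\min(1,\theta),$$
$$\|f'(s)-\omega_m\|_q\le C\{\alpha(b)+\min(1,\theta)\},\qquad |(\omega_mI-\Omega)y|\le C\alpha(y).$$
Moreover,
$$\|U(y)-f'(v)\,y^T\Gamma b\|_q\le C|y|\theta .$$
For $\theta\le1$ this follows from the first two bounds. For $\theta>1$ it follows from $|U(y)|\le C\{(y^TSy)^{1/2}+|y|\}$, which holds because $|y^TSb|\le(y^TSy)^{1/2}s^{1/2}$.

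Direct differentiation gives
$$\begin{aligned}D^2F(b)[y,y']={}&-4U(y)U(y')+2f'(s)\,y^T\Gamma y'+2(f'(s)-\omega_m)\,y^TEy'\\&+y^TE(\omega_mI-\Omega)y'+y'^TE(\omega_mI-\Omega)y .\end{aligned}$$
Apply Hölder's inequality to the products, and use $\alpha(y)\le K|y|$ and $\min(1,\theta)(\theta+\theta^2)\le2\theta^2$. We find that $D^2F(b)[y,y']$ differs from a constant by a variable whose $L^q$ norm is at most
$$C\theta\{\alpha(y)|y'|+|y|\alpha(y')+\alpha(b)|y||y'|\}+C\theta^2|y||y'|.$$

Write $\|\cdot\|$ for $\|\cdot\|_{(m)}$. We have $\sum_in_i\alpha_i(y)^2\le C\|y\|^2$ and $\alpha_i(b)=\alpha_i(b-e_m)$. Hence (A.3), (A.1) and $\sqrt J|y|\le\|y\|$ yield, for $q\ge p$,
$$\|D^2Z_m(b)[y,y']\|_q\le C\,\frac qp\sqrt T\,\big\{\|y\||y'|+|y|\|y'\|+\|b-e_m\||y||y'|\big\}. \tag{A.6}$$
The same bounds apply to $DF(e_m)[e_m]=2(f'(S_{mm})-\omega_m)E_{mm}$. They show that $G_{mm}:=DZ_m(e_m)[e_m]$ satisfies $\|G_{mm}\|_{4p}\le C\sqrt{TJ}$.

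*Step 3: chaining.* Let $V(h)=Z_m(e_m+h)-Z_m(e_m)-DZ_m(e_m)[h]$. For $\varrho>0$, consider the convex set
$$\mathcal H_\varrho=\{h:\ |e_m+h|\le1,\ \|h\|\le\varrho\}.$$
On this set $|h|\le\eta:=\min(2,\varrho/\sqrt J)$. It therefore lies in the ball of radius $2$ for the norm $\nu(y)=|y|/\eta+\|y\|/\varrho$. Since $DV(h)[y]=\int_0^1D^2Z_m(e_m+uh)[h,y]\,du$, (A.6) gives
$$\|V(h)-V(h')\|_q\le C\,\frac qp\sqrt T\varrho\eta\;\nu(h-h'),\qquad h,h'\in\mathcal H_\varrho,\quad q\ge p.$$

For $j\ge0$ take a $2^{1-j}$-net of $\mathcal H_\varrho$ for $\nu$ with at most $(1+2^{j+1})^p$ points, the first net being $\{0\}$. Link each point of the $j$-th net to a nearest point of the preceding one. Taking $q=4pj$ shows that the largest increment over these links has $L^{4p}$ norm at most $Cj2^{-j}\sqrt T\varrho\eta$. Summing over $j$,
$$\Big\|\sup_{\mathcal H_\varrho}|V|\Big\|_{4p}\le C\sqrt T\varrho\eta .$$
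Now use the radii $\varrho=2^j\sqrt T$, $j\geq0$, to obtain
$$\Big\|\sup_{|e_m+h|\le1}\frac{|V(h)|}{\|h\|^2+T}\Big\|_{4p}\le C\sum_{j\ge0}\min(2^{-j},\sqrt r)\le Cr^{1/3}.$$

If $|e_m+h|=1$, then $|h_m|=|h|^2/2\le\|h\|^2/J$. Let $\xi_m$ be the last supremum plus $|G_{mm}|/J$, and put $\xi=\max_m\xi_m$. Then $\|\xi\|_8\le\|\xi\|_{4p}\le Cp^{1/(4p)}r^{1/3}\le Cr^{1/3}$, and (A.5) gives the result. $\square$

We also need fourth moments of the linear terms. Call an array $\Xi$ *admissible* if $\Xi_{mm}=0$ and, for $l\ne m$,
$$\Xi_{lm}=(c_{lm}G_{lm}+c'_{lm}G_{ml})/\sqrt{J_{lm}}$$
with nonrandom coefficients bounded by $C$. By (A.4), the arrays $(\sqrt{J_{lm}}A_{lm})$, $(d_{lm}A_{lm})$ and $\sqrt J A$ are admissible.

**Lemma A.3.** *If $\Xi$ is admissible and $c_{ljm}\in[-1,1]$ are nonrandom, then*
$$E\,\Xi_{lm}^4\le C(T/p)^2,\qquad E\sum_{l,j}\Big(\sum_mc_{ljm}\Xi_{lm}\Xi_{jm}\Big)^2\le CpT^2.$$

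PROOF. We can write $S_{i,lm}=(S_{i,ll}S_{i,mm})^{1/2}u_{il}^Tu_{im}$. Here the $u_{im}$ are independent and uniform on the unit sphere of $\mathbb R^{n_i}$, and are independent of all diagonal entries. Thus $\Xi_{lm}=\sum_iY_{ilm}\,u_{il}^Tu_{im}$, where $Y_{ilm}$ depends only on the diagonal entries. By (A.2),
$$\|Y_{ilm}\|_4^2\le Cn_i\pi_{ilm},\qquad \pi_{ilm}=\frac{n_i(\lambda_{il}-\lambda_{im})^2+1}{J_{lm}}.$$
We have $\pi_{ilm}\le Cn_i/J$ and, by (A.1), $\sum_i\pi_{ilm}\le CT/p$.

Given the diagonal entries, the summands of $\Xi_{lm}$ are independent and centred. Since $E(u_{il}^Tu_{im})^2=1/n_i$ and $E(u_{il}^Tu_{im})^4\le3/n_i^2$,
$$E\,\Xi_{lm}^4\le3E\Big(\sum_iY_{ilm}^2/n_i\Big)^2\le C(T/p)^2.$$

Now let $l,j,m,m'$ be distinct and expand $E\,\Xi_{lm}\Xi_{jm}\Xi_{lm'}\Xi_{jm'}$. By sign symmetry, a term vanishes unless its four factors come from one group $i$. In that case the product of the four inner products has mean $n_i^{-3}$. The expectation is therefore bounded in absolute value by
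$$C\max_{l\ne m}\sum_i\pi_{ilm}^2/n_i\le CT/(pJ).$$
Consequently, in the second sum of the lemma each term with $l=j$ has mean at most $CT^2$. Each term with $l\ne j$ has mean at most $C(T^2/p+pT/J)$, which is at most $CT^2/p$ by (A.1). $\square$

The main step allows for a perturbation of the criterion, which will be needed for Theorem 3.3.

**Lemma A.4.** *Assume **S0** and **S1**. Let $\widehat B$ minimize a random function $\widetilde\Phi$ on $\mathcal O_p$ that is invariant under signed permutations of the columns. Suppose that, outside an event of probability $o(r)$,*
$$|\widetilde\Phi(B)-\widetilde\Phi(I)-\Phi(B)+\Phi(I)|\le\eta_N\|B-I\|_J^2+\Delta\quad\text{for all }B\in\mathcal O_p,$$
*where $\eta_N\to0$ is nonrandom and $\Delta\ge0$ is random. Then $E\mathcal L(\widehat B,I)=O\{r+E\Delta/(pJ)\}$. If $E\Delta=o(pT)$, then (3.1) holds for $\widehat B$.*

PROOF. *Step 1: the rate.* Relabel $\widehat B$ as in Lemma A.1 iii). Let $\zeta^2=\sum_{l\ne m}G_{lm}^2/J_{lm}$, so that $E\zeta^4\le C(pT)^2$ by Lemma A.3. Outside the exceptional event, $\widetilde\Phi(\widehat B)\le\widetilde\Phi(I)$ and Lemma A.2 give
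$$(c-\xi-\eta_N)\|\widehat B-I\|_J^2\le\zeta\|\widehat B-I\|_J+\xi pT+\Delta .$$
Also $P(\xi>c/2)=O(r^{8/3})$. Hence, outside an event of probability $o(r)$,
$$\|\widehat B-I\|_J^2\le C(\zeta^2+pT+\Delta). \tag{A.7}$$
Since $\mathcal L\le4$, the first assertion follows.

From now on let $E\Delta=o(pT)$. By (A.7) and Lemma A.3, the variables $\min_\Pi\|\widehat B\Pi-I-A\|_F^2/(pr)$ are uniformly integrable. It is enough to show that they tend to zero in probability.

*Step 2: removing the symmetric part of the linear term.* Put $M_{lm}=G_{lm}+2H_{lm}A_{lm}$ for $l\neq m$, and $M_{mm}=0$. By (A.4), $M$ is symmetric and $(M_{lm}/d_{lm})$ is admissible.

Let $B\in\mathcal O_p$ and $X=B-I$. Since $X+X^T=-X^TX$,
$$\sum_{l\ne m}M_{lm}B_{lm}=-\tfrac12\langle M,X^TX\rangle,$$
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Define skew–symmetric matrices $M^{(i)}$ by $M^{(i)}_{lm}=(\lambda_{il}-\lambda_{im})M_{lm}/d_{lm}^2$, and write $[\Lambda,Y]=\Lambda Y-Y\Lambda$. Then $\langle M,Y\rangle=\sum_iw_i\langle M^{(i)},[\Lambda_i,Y]\rangle$ for every matrix $Y$. The product rule for commutators gives
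$$\langle M,X^TX\rangle=2\sum_iw_i\langle XM^{(i)},[\Lambda_i,X]\rangle .$$

Here $\sum_iw_i\|[\Lambda_i,X]\|_F^2\le C\|X\|_J^2$. Put $\mathcal M=\sum_iw_iM^{(i)}M^{(i)T}$. As $X$ has operator norm at most $2$,
$$\sum_iw_i\|XM^{(i)}\|_F^2=\langle X^TX,\mathcal M\rangle\le2\|X\|_F\|\mathcal M\|_F .$$
The entries of $\mathcal M$ have the form considered in Lemma A.3, with
$$c_{ljm}=\frac{\sum_iw_i(\lambda_{il}-\lambda_{im})(\lambda_{ij}-\lambda_{im})}{d_{lm}d_{jm}}\in[-1,1]. \tag{A.8}$$
So $\|\mathcal M\|_F=O_p(\sqrt p\,T)$. For any random $B$ with $\|X\|_J^2=O_p(pT)$ we have $\|X\|_F^2=O_p(pr)$, and therefore $\langle M,X^TX\rangle=O_p(r^{1/4}pT)$.

Together with Lemma A.2, this shows that every such $B$ satisfies
$$\widetilde\Phi(B)-\widetilde\Phi(I)=\sum_m\psi_m(b_m)-\sum_{l\ne m}H_{lm}A_{lm}^2+o_p(pT), \tag{A.9}$$
where $\psi_m(b)=g(b)+\sum_{l\ne m}H_{lm}(A_{lm}^2-2A_{lm}b_l)$.

*Step 3: a comparison point.* Let $B^*=e^A\in\mathcal O_p$ and $Y=e^A-I-A$. Lemma A.3 gives $\|A^TA\|_F=O_p(\sqrt p\,r)$. Hence $J\|Y\|_F^2\le J\|A^TA\|_F^2=O_p(rpT)$.

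The matrix $C_i=[\Lambda_i,A]$ is symmetric, and
$$[\Lambda_i,Y]=\int_0^1\big(e^{uA}C_ie^{(1-u)A}-C_i\big)\,du .$$
It follows that $\|[\Lambda_i,Y]\|_F\le\|AC_i\|_F$. Applying Lemma A.3 to $(d_{lm}A_{lm})$ with the coefficients (A.8), we get
$$\sum_iw_i\|[\Lambda_i,Y]\|_F^2\le\|A^TA\|_F\Big\|\sum_iw_iC_iC_i^T\Big\|_F=O_p(rpT).$$
Thus $\|Y\|_J^2=o_p(pT)$ and $\|B^*-I\|_J^2=O_p(pT)$. By Lemma A.1 i),
$$\sum_m\psi_m(b_m^*)\le\sum_{l\ne m}H_{lm}Y_{lm}^2=o_p(pT).$$
Comparing (A.9) at $\widehat B$ and at $B^*$ gives
$$\sum_m\psi_m(\widehat b_m)\le o_p(pT). \tag{A.10}$$

*Step 4: conclusion.* Let $\mathcal B=\{m:|\widehat b_m-e_m|^2>\sqrt r\}$. By (A.7), this set has $O_p(p\sqrt r)$ elements. Lemma A.3 gives $E\|Ae_m\|_{(m)}^4\le CT^2$. By the Cauchy–Schwarz inequality,
$$\sum_{m\in\mathcal B}\|Ae_m\|_{(m)}^2=O_p(r^{1/4}pT). \tag{A.11}$$
With (A.7), this implies $\sum_{m\in\mathcal B}\{\psi_m(\widehat b_m)-g(\widehat b_m)\}=o_p(pT)$.

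For $m\notin\mathcal B$ we apply Lemma A.1 i), at a total cost of $O_p(\sqrt r\,pT)$. Then (A.10) becomes
$$\sum_{m\notin\mathcal B}\sum_{l\ne m}H_{lm}(\widehat B_{lm}-A_{lm})^2+\sum_{m\in\mathcal B}g(\widehat b_m)=o_p(pT). \tag{A.12}$$
For $m\notin\mathcal B$ we also have $(\widehat B_{mm}-1)^2\le\sqrt r\,|\widehat b_m-e_m|^2$. Since $H_{lm}\ge cJ$,
$$\sum_{m\notin\mathcal B}|\widehat b_m-e_m-Ae_m|^2=o_p(pr).$$

It remains to relabel the columns in $\mathcal B$. Each row and each column of $\widehat B$ has at most one entry whose square exceeds $1/2$. For $j\notin\mathcal B$ and small $r$, the entry $\widehat B_{jj}$ is such an entry. So if a column in $\mathcal B$ has such an entry in row $j$, then $j\in\mathcal B$, and we move that column to position $j$. Place the other columns of $\mathcal B$ in the remaining positions, and choose signs that make the diagonal nonnegative.

After this relabelling, $|\widehat b_m-e_m|^2\le4(1-\max_l\widehat B_{lm}^2)$ for all $m\in\mathcal B$. Lemma A.1 ii), (A.11) and (A.12) now give $\sum_{m\in\mathcal B}|\widehat b_m-e_m-Ae_m|^2=o_p(pr)$. $\square$

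PROOF OF THEOREM 3.1. Lemma A.4 with $\widetilde\Phi=\Phi$ gives (3.1). Changing the sign of one coordinate in all observations shows that the $A_{lm}$, $l<m$, are centred and uncorrelated.

Fix $l\neq m$ and put
$$Y_i=\frac{(S_{i,ll}-S_{i,mm})^2}{S_{i,ll}S_{i,mm}},\qquad \phi_i=\Big\{\frac{S_{i,ll}S_{i,mm}}{(\delta+S_{i,ll})(\delta+S_{i,mm})}\Big\}^2,\qquad I_i=\frac{(\lambda_{il}-\lambda_{im})^2}{\lambda_{il}\lambda_{im}}.$$
The representation of $S_{i,lm}$ in Lemma A.3 gives
$$\widetilde J_{lm}^{\,2}\,EA_{lm}^2=\sum_i\frac{w_i^2}{n_i}E(Y_i\phi_i).$$
Since $EW_i^{-1}=n_i/w_i$, we have $EY_i=(n_iI_i+4)/w_i$, and so
$$\sum_i\frac{w_i^2}{n_i}EY_i=J_{lm}+4\kappa .$$
The upper bound in (3.2) follows from $\phi_i\le1$ and (A.2).

For the lower bound, note that $\sup_{n_i\geq3}EW_i^{-10/7}<\infty$. Hence
$$\|Y_i\|_{5/4}\le\|(S_{i,ll}-S_{i,mm})^2\|_{10}\,\|(S_{i,ll}S_{i,mm})^{-1}\|_{10/7}\le C_K(I_i+n_i^{-1})\le C_KEY_i .$$
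Also $E(1-\phi_i)^5\le E(1-\phi_i)\le12\delta K$. Hölder's inequality and $\widetilde J_{lm}\le J_{lm}$ complete (3.2).

Finally, $\sum_{l\ne m}\sigma_{lm}^2\le pr$, so (3.1) and (3.2) imply (3.3). $\square$

### A.2 Proofs of Proposition 3.1 and Theorem 3.2

PROOF OF PROPOSITION 3.1. Fix a group and drop its index. The projected samples $y_m=(\beta_m^Tx_j)_{j\le n}\in\mathbb R^n$, $1\le m\le p$, are independent. With $u=|y|^2$, each has density proportional to
$$\int_0^1\lambda^{-n/2}e^{-u/(2\lambda)}\lambda^{a-1}(1-\lambda)^{\gamma-1}d\lambda=e^{-u/2}\int_0^\infty z^{\gamma-1}e^{-uz/2}dz\ \propto\ u^{-\gamma}e^{-u/2}. \tag{A.13}$$
Here we substituted $z=1/\lambda-1$ and used $a+\gamma=n/2$. Since $|y_m|^2=n\beta_m^TS\beta_m$, and $\sum_m|y_m|^2$ is free of $\beta$, the result follows. $\square$

The next lemma is an information inequality whose constant does not deteriorate with $p$. Let $\partial_{lm}$ denote differentiation in $\beta$ along the unit–speed rotation of the columns $\beta_l,\beta_m$ in their plane.

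**Lemma A.5.** *Let $\beta$ have the Haar distribution on $\mathcal O_p$, and let the eigenvalues have an independent prior with compact support in $(0,\infty)^{kp}$. Let $p_\beta$ be the density of the data given $\beta$. Suppose that $E(\partial_{lm}\log p_\beta)^2\le\iota$ for all $l<m$, and put $r_0=(p-1)/\iota$. For an estimator $\widehat B$, let $U=\widehat B^T\beta$ and*
$$\mathcal L_0=\frac1p\sum_m\Big(1-\max_lU_{lm}^2\Big).$$
*Then $\mathcal L_0\le\min\{1,\mathcal L(\widehat B,\beta)\}$ and $E\mathcal L_0\ge r_0/(1+16r_0)$.*

PROOF. The first assertion follows from $1-u^2\le2(1-|u|)$.

Let $\Psi=\sum_{l,m}U_{lm}^4$, regarded as a function of $\beta$ for fixed data. Integration by parts with respect to Haar measure and the Cauchy–Schwarz inequality give
$$-E\sum_{l<m}\partial_{lm}^2\Psi=E\sum_{l<m}\partial_{lm}\Psi\;\partial_{lm}\log p_\beta\le\Big\{\frac{p(p-1)\iota}2\,E\sum_{l<m}(\partial_{lm}\Psi)^2\Big\}^{1/2}. \tag{A.14}$$

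On a function of one row $u$ of $U$, the operator $\sum_{l<m}\partial_{lm}^2$ is the spherical Laplacian. It maps $\sum_mu_m^4$ to $12-4(p+2)\sum_mu_m^4$. Since $\Psi\ge p(1-2\mathcal L_0)$ and $p+2\le4(p-1)$,
$$-\sum_{l<m}\partial_{lm}^2\Psi=4(p+2)\Psi-12p\ge4p(p-1)(1-8\mathcal L_0).$$

Let $V=(U_{lm}^3)$, and let $D$ be diagonal with $D_{mm}=\max_lU_{lm}^2$. The matrix $V^TU-U^TV$ does not change when $V$ is replaced by $V-UD$. Therefore
$$\sum_{l<m}(\partial_{lm}\Psi)^2=8\|V^TU-U^TV\|_F^2\le32\sum_{l,m}U_{lm}^2(U_{lm}^2-D_{mm})^2\le32p\mathcal L_0 .$$
Inserting both bounds in (A.14) gives $E\mathcal L_0\ge r_0(1-8E\mathcal L_0)_+^2\ge r_0(1-16E\mathcal L_0)$. $\square$

The beta prior allows arbitrarily small eigenvalues, so it must be truncated. In the next lemma constants may also depend on $L$.

**Lemma A.6.** *Let $L,\eta>0$ satisfy $4L\eta\le1$. There is $K_1=K_1(L,\eta)$ with the following property. Let $K\ge K_1$ and $J^*:=4\kappa t/(1-t)\le2Lk$. Give the eigenvalues the prior of Proposition 3.1, conditioned on $\lambda_{im}\ge1/K$ for all $i,m$. Then, for $l\ne m$:*

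*i) $EJ_{lm}\ge(1-2\eta)J^*$;*

*ii) $P(J_{lm}\le EJ_{lm}-x)\le\exp(-cx^2/J^*)$ for $x>0$;*

*iii) $\displaystyle E(\partial_{lm}\log p_\beta)^2\le\frac{1+4\eta}{(1-2L\eta)^2}\cdot\frac{J^{*2}}{J^*+4\kappa}$.*

PROOF. Fix a group, and let $\lambda,\lambda'$ be independent untruncated $\mathrm{Beta}(a,\gamma)$ variables. We have $a-1=(1-t)w/2$, $E\lambda=2a/n$ and $E\lambda^{-1}=1/(1-t)$. Hence
$$I:=E\frac{(\lambda-\lambda')^2}{\lambda\lambda'}=\frac{4t}{n(1-t)},\qquad\text{and}\qquad\sum_iw_iI_i=J^*.$$
The hypothesis gives $t/(1-t)\le3L/2$. So $I\le2L$ and $a-1\ge n/(6+9L)$.

Integration over $[1/2,1]$ shows that the beta function satisfies $B(a,\gamma)\ge2^{1-n/2}/\gamma$. For $K\ge2$ it follows that
$$E(\lambda^{-1};\lambda<1/K)\le\frac{\gamma}{a-1}\,2^{n/2}K^{-(a-1)}=\frac n4\,2^{n/2}K^{-(a-1)}\,I.$$
The factor multiplying $I$ tends to zero as $K\to\infty$, uniformly in $n\ge3$ and in the allowed values of $t$. Choose $K_1$ so that, for $K\ge K_1$,
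$$P_0:=P(\lambda<1/K)\le E(\lambda^{-1};\lambda<1/K)\le\eta I\le2L\eta\le\tfrac12. \tag{A.15}$$

i) We have $(\lambda-\lambda')^2/(\lambda\lambda')\le1/\min(\lambda,\lambda')$. By (A.15), the event $\min(\lambda,\lambda')<1/K$ contributes at most $2\eta I$ to $I$. Renormalizing can only increase what remains.

ii) Write $\lambda=G_a/(G_a+G_\gamma)$ with independent standard gamma variables, and let $\mu=E\lambda$. The sum $G_a+G_\gamma$ is independent of $\lambda$ and has fourth moment at least $(n/2)^4$. The variable
$$(\lambda-\mu)(G_a+G_\gamma)=(1-\mu)G_a-\mu G_\gamma$$
is centred, with variance at most $\gamma$ and fourth cumulant at most $6\gamma$. Hence
$$E(\lambda-\mu)^4\le16(3\gamma^2+6\gamma)/n^4\le32t/n^2 .$$
Under the truncated prior, $J_{lm}$ is thus a sum of independent nonnegative variables whose second moments add up to at most $Ckt\le CJ^*$. The Chernoff bound based on $e^{-y}\le1-y+y^2/2$, $y\ge0$, gives ii).

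iii) Suppose the eigenvalues of the group are independent with any common law. Let $u=|y_m|^2$ and $\tau(u)=E(\lambda^{-1}-1\mid u)$. The score of the group is $\pm y_l^Ty_m\{\tau(|y_l|^2)-\tau(|y_m|^2)\}$. It is centred, with variance
$$\frac2n\Big[Eu\;E\{u\tau^2(u)\}-\big(E\{u\tau(u)\}\big)^2\Big]. \tag{A.16}$$
For the untruncated prior, (A.13) shows that $u\sim\chi^2_{2a}$ and $\tau(u)=2\gamma/u$. Then (A.16) equals $8\gamma^2/\{n(a-1)\}=2\gamma I$.

Now evaluate (A.16) with the unnormalized restriction of the prior to $\lambda\ge1/K$. The marginal density of $u$ decreases pointwise, and so does the nonnegative function $\tau$. The first two expectations therefore decrease. The third becomes
$$nE(1-\lambda;\lambda\ge1/K)\ge(2\gamma-nP_0)_+ .$$
So (A.16) increases by at most $8\gamma P_0\le8\gamma\eta I$. Normalizing divides it by $(1-P_0)^2$. Finally, the groups are independent and $\sum_i2\gamma_iI_i=tJ^*=J^{*2}/(J^*+4\kappa)$. $\square$

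PROOF OF THEOREM 3.2. a) The upper bound follows from (3.3), because $\delta>0$ is arbitrary.

For the lower bound, fix a small $\epsilon_1\in(0,1)$. Under **S2**, $n_i\ge J/(C_0^2k)$ for every $i$. We can therefore choose $L=L(\epsilon_1,C_0)$ so that $J\ge Lk$ implies $\max_in_i/w_i\le1+\epsilon_1$ and $4\kappa/J\le\epsilon_1$. Passing to subsequences, it suffices to consider two cases.

*Case $J<Lk$.* Apply Lemma A.6 with $J^*=(1+\epsilon_1)J$. Choose $\eta$ so small that $(1-2\eta)J^*\ge(1+\epsilon_1/2)J$ and that the first factor in iii) is at most $1+\epsilon_1$.

By i) and ii), the prior gives the complement of $\Theta(J,K)$ probability at most $p^2e^{-c\epsilon_1^2J}$. This is $o(r)$, because $p=o(J)$ and $r\ge1/J$. By iii), Lemma A.5 applies with $r_0=r/(1+\epsilon_1)^3$. Since $\mathcal L_0\le1$,
$$\mathcal R(J,K)\ge\{(1+\epsilon_1)^{-3}-o(1)\}\,r.$$

*Case $J\ge Lk$.* Define $\theta_i>1$ by $w_i(\theta_i-1)^2/\theta_i=2(1+\epsilon_1)J/k$. Then $\theta_i\le2+12C_0^2$, and we take $K$ at least this large. Choose the $\lambda_{im}$ independently and uniformly from $\{1,\theta_i\}$. Each $J_{lm}$ is $2(1+\epsilon_1)J/k$ times a $\mathrm{Bin}(k,1/2)$ variable.

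Since $k/\log p\to\infty$, Hoeffding's inequality eventually provides a configuration with $J\le J_{lm}\le(1+2\epsilon_1)J$ for all $l\ne m$. For the prior concentrated on this configuration,
$$E(\partial_{lm}\log p_\beta)^2=\sum_in_i\frac{(\lambda_{il}-\lambda_{im})^2}{\lambda_{il}\lambda_{im}}\le(1+2\epsilon_1)^2J\le(1+2\epsilon_1)^3\frac{J^2}{J+4\kappa}.$$
Lemma A.5 gives $\mathcal R(J,K)\ge\{(1+2\epsilon_1)^{-3}-o(1)\}r$. Taking $\epsilon_1$ small enough in terms of $\epsilon$ proves a).

b) Sufficiency follows from a). For necessity, suppose that $\mathcal R=\mathcal R(J,K)\to0$ along a subsequence on which $r$ stays bounded away from zero.

The two–valued construction above works for every $J\le C_0N$, so $\Theta(J,K)$ is eventually nonempty. Lemma A.5, with a point prior and $\iota=K^2N$, shows that $\mathcal R>0$ and $p/N\to0$.

Regard $r=r(J)$ as a continuous decreasing function of $J$. Since $r(C_0N)\to0$, eventually there is $J'\in[J,C_0N]$ with
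$$r(J')=\max\{r(C_0N),\sqrt{\mathcal R}\}\to0 .$$
By a), $\mathcal R\ge\mathcal R(J',K)\ge(1-\epsilon-o(1))\sqrt{\mathcal R}$. This contradicts $\mathcal R\to0$. $\square$

### A.3 Proof of Theorem 3.3

We verify the hypothesis of Lemma A.4. Take $\beta=I$, and let $S_i$ and $\Phi$ be computed from $y_{ij}=\Lambda_i^{1/2}z_{ij}$. Before contamination, the spatial signs have scatter matrices
$$\widetilde S_i=n_i^{-1}\sum_j\pi_{ij}\,y_{ij}y_{ij}^T,\qquad\pi_{ij}=p/|y_{ij}|^2,$$
which do not involve the $R_{ij}$.

Since $J\le K^2N$, the assumptions give $\log N=o(p)$, $p=o(N)$ and $r\ge1/(K^2N)$. Put $\varepsilon_N=C_1\sqrt{(\log N)/p}$. By Bernstein's inequality and $\operatorname{tr}\Lambda_i=p$, for $C_1$ large the event
$$\mathcal E=\Big\{\max_{i,j}|\pi_{ij}-1|\le\varepsilon_N\Big\}$$
fails with probability at most $N^{-2}=o(r)$. The usual bound on the largest singular value of a Gaussian matrix shows that $\sum_in_iS_i$ has operator norm at most $CN$, outside an event of probability $2e^{-N}$. We work on the intersection of these two events.

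Define $\varphi(b)=\sum_iw_i\{f(b^T\widetilde S_ib)-f(b^TS_ib)\}$ on $\mathbb R^p$. The second derivative of $f(b^TSb)$ in the direction $y$ is
$$\frac{2\,y^TSy}{\delta+b^TSb}-\frac{4\,(y^TSb)^2}{(\delta+b^TSb)^2}.$$
On $\mathcal E$ we have $|y^T(\widetilde S_i-S_i)b|\le\varepsilon_N(y^TS_iy)^{1/2}(b^TS_ib)^{1/2}$ for all $y,b$. Replacing $S_i$ by $\widetilde S_i$ thus changes this derivative by at most $C\varepsilon_N\,y^TS_iy$. Hence the Hessian of $\varphi$ has operator norm at most $C\varepsilon_NN$ everywhere.

Let $\varphi_{lm}=D\varphi(e_m)[e_l]$. Then $|\varphi_{mm}|\le C\varepsilon_NN$, while for $l\ne m$
$$\varphi_{lm}=2\sum_{i,j}\frac{w_i}{n_i}\,y_{ijl}\,y_{ijm}\,\{\pi_{ij}f'(\widetilde S_{i,mm})-f'(S_{i,mm})\}.$$
Condition on the absolute values of all coordinates. They determine $\mathcal E$ and the terms in braces, which are at most $C\varepsilon_N$ in absolute value on $\mathcal E$. The summands are then independent and centred, so $E(\varphi_{lm}^21_{\mathcal E})\le C\varepsilon_N^2N$.

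Let $B\in\mathcal O_p$ and $X=B-I$, and recall that $|X_{mm}|=|b_m-e_m|^2/2$. Taylor's formula gives
$$\Big|\sum_m\{\varphi(b_m)-\varphi(e_m)\}\Big|\le C\varepsilon_NN\|X\|_F^2+\Big(\sum_{l\ne m}\varphi_{lm}^2\Big)^{1/2}\|X\|_F\le\frac{C\varepsilon_NN}J\|X\|_J^2+\Delta_0,$$
where $\Delta_0=1_{\mathcal E}\sum_{l\ne m}\varphi_{lm}^2/(\varepsilon_NN)$. Here $E\Delta_0\le C\varepsilon_Np^2=o(pT)$, and $\varepsilon_NN/J\to0$ by **S3**c).

Finally, suppose that one vector $u$ of norm $\sqrt p$ in group $i$ is replaced by another such vector $u'$. At any $B\in\mathcal O_p$, the criterion changes by at most
$$\frac{w_i}{\delta n_i}\sum_m\{(b_m^Tu)^2+(b_m^Tu')^2\}\le\frac{2p}\delta .$$
Lemma A.4 therefore applies with $\Delta=\Delta_0+4p\,n_{\rm out}/\delta$. This gives the risk bound, and also (3.1) when $n_{\rm out}=o(T)$. In that case (3.3) follows from (3.2). Since $T\ge p/2$, the condition $n_{\rm out}=o(p)$ is sufficient. $\square$
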